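# Hierarchical Transfer in CLIP Embeddings without Strong Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Ding, MacDonald and Vidal proved that text embeddings trained with the InfoNCE loss against fixed image embeddings inherit *Hierarchical Angular Separation* (HAS), provided the ridge coefficient $\lambda$ is very large. They left weaker regularization and the normalized objective open. We give guarantees for both. Under their assumptions, we prove a transfer bound that recovers their InfoNCE theorem at a threshold smaller by a factor of at least $N^{3/2}$, where $N$ is the number of images. An explicit example shows that the regularization term of our bound has the optimal order. For homogeneous hierarchies with centered, noiseless images, we remove the threshold altogether. At every $\lambda>0$, each text embedding is a multiple of its own prototype minus a nonnegative combination of its ancestors' prototypes, and this yields a bound independent of $\lambda$. When the image spectrum is a power law with exponent $\alpha$, the mean violation rate on large trees vanishes uniformly in $\lambda$ if $\alpha<1$, and need not do so if $\alpha>1$. Both transfer analyses extend to the nonconvex normalized objective.

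## 1 Introduction

CLIP [2] trains an image encoder and a text encoder with the InfoNCE loss [3]. The loss does not refer to a taxonomy, but the learned embeddings reflect one: the embedding of `dog` tends to be closer in angle to `labrador` than to concepts on other branches. Nguyen et al. [1] call this property Hierarchical Angular Separation. They observe that images have it approximately before training, whereas text acquires it during training.

Their explanation fixes the image embeddings and optimizes the text embeddings under a ridge penalty. If the penalty is strong enough, every softmax is nearly uniform and each text embedding points toward a root-centered image prototype. Their Theorem 4.9 then bounds text-side violations by image-side violations and near-violations. On a balanced tree, however, their proof needs $\lambda$ to grow at least as fast as $N^{5/2}$, and their experiments show transfer far below this level.

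This gap leads to our question: *how much regularization does hierarchical transfer need?* We find that the answer is governed by the caption counts of the concepts being compared and by the spectrum of the image embeddings.

**Paper Contributions.**

1. **Transfer at the optimal order of regularization.** For arbitrary trees and prototypes, with noise, we strengthen the InfoNCE theorem of [1] (Theorem 4.3). A lower bound matches its regularization term up to a constant (Proposition 4.5).
2. **Transfer at every regularization strength.** For homogeneous hierarchies, we determine the form of the minimizer for all $\lambda>0$ and bound violations uniformly in $\lambda$ (Theorem 4.8). We also locate the spectral decay at which uniform transfer stops (Theorem 4.9).
3. **Transfer for the normalized objective.** We prove corresponding bounds for every global minimizer on the sphere (Theorem 4.11).

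## 2 Related Work

**Hierarchical Transfer.** The closest work is [1], whose data model, loss and violation measure we keep. Our margin lemma is an angular version of theirs. We know of no other guarantee for HAS transfer. Their analysis expands the minimizer around uniform softmax weights, while our ridge analysis allows these weights to be far from uniform.

**Unconstrained Features Model.** Treating embeddings as free variables is standard in the study of neural collapse [4]. Du et al. [5] show in such a model that symmetries of the targets pass to the optimal logits. Like them, we use the classical fact that the unique solution of a convex program inherits its symmetries [6]. Symmetry leaves one unknown coefficient per ancestor, and our contribution is to order these coefficients.

**Geometry of Hierarchical Representations.** Orthogonal offsets and sibling simplices appear in [7, 8]. The level-by-level eigenspaces of tree-structured similarity matrices are also known [9, 10, 11], and Lemma A.3 restates this structure. Those works describe the geometry of one set of embeddings. We study how InfoNCE changes that geometry when passing it to a second modality. Power-law spectra of learned features are studied in [12].

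## 3 Hierarchical Angular Separation

Consider a rooted tree with node set $V$ and $|V|=M$. Write $\mathrm{Desc}(u)$ for the descendants of $u$ and $\mathrm{Sub}(u)=\{u\}\cup\mathrm{Desc}(u)$. The *off-branch set* $\mathcal O_u$ consists of the nodes that are neither in $\mathrm{Sub}(u)$ nor ancestors of $u$. An *anchor* is a non-leaf node with $\mathcal O_u\ne\emptyset$.

**Definition 3.1 (Violation rate [1]).** For embeddings $x=\{x_k\}$, an anchor $u$ and a slack $\tau\ge0$, let $s_u^x=\min_{v\in\mathrm{Desc}(u)}\cos(x_u,x_v)$ and

$$
\mathrm{Viol}^x_\tau(u)=\frac{|\{w\in\mathcal O_u:\cos(x_u,x_w)\ge s_u^x-\tau\}|}{|\mathcal O_u|}.
$$

At $\tau=0$ we omit the subscript and call the counted nodes *violators*. HAS holds if no anchor has a violator.

We use fractions in place of percentages, and set a cosine involving a zero vector to $0$. The superscripts $\mathrm{img}$ and $\mathrm{txt}$ refer to the image prototypes and the optimal text embeddings.

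## 4 Provable Transfer of Hierarchical Angular Separation under Weak Regularization

We first treat arbitrary prototypes (Section 4.2), then homogeneous hierarchies (Section 4.3), and finally normalized embeddings (Section 4.4). In each case we describe the directions of the optimal text embeddings and then convert this description into a violation bound.

### 4.1 Setup and Notation

**Images and captions.** Each node $k$ has a prototype $\mu_k\in\mathbb R^d$. There are $n$ images per leaf and $N$ images in total. Image $j$ has an embedding $z_j$, a leaf $y_j$, and a fixed caption $c_j$ on the path from the root to $y_j$. Let $N_k$ be the number of images captioned $k$ and $\bar z_k$ their mean. Let $\bar z$ be the mean of all images. The assumptions of [1] are in force throughout.

**Assumption 4.1 (Data model).**

- (a) $z_j=\mu_{y_j}+\varepsilon_j$, with independent, centered, $\sigma$-sub-Gaussian vectors $\varepsilon_j$.
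- (b) Each non-root node captions the same positive number of images from every leaf in its subtree.
- (c) Each $\mu_k$ is the average of the leaf prototypes in $\mathrm{Sub}(k)$, and $\rho_{\min}:=\min_{k\ne\mathrm{root}}\|\mu_k\|>0$.

**The objective.** For text embeddings $A=[a_1,\dots,a_M]$, the symmetric InfoNCE loss is

$$
\mathcal L_0(A)=\sum_{j=1}^N\Big[-a_{c_j}^\top z_j+\tfrac12\log\sum_{k=1}^M e^{a_k^\top z_j}+\tfrac12\log\sum_{j'=1}^N e^{a_{c_j}^\top z_{j'}}\Big].
$$

Unless stated otherwise, $A$ is the unique minimizer of $\mathcal L_0(A)+\frac\lambda2\|A\|_F^2$.

**Error terms.** Let $\bar n=N/M\le n$ be the mean caption count, and put $\xi_k=\frac12+\frac{\bar n}{2N_k}$. We take $N_{\min}$ and $\xi_{\max}$ over non-root nodes and $N_{\max}$ over all nodes. For $\epsilon\in(0,1)$, the error term and radius of [1] are

$$
D=\xi_{\max}\|\mu_{\mathrm{root}}\|+C\sigma\left(\sqrt{\frac{d+\log(8(M-1)/\epsilon)}{N_{\min}}}+\xi_{\max}\sqrt{\frac{d+\log(8/\epsilon)}{N}}\right),
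$$

$$
R=\max_{\ell\text{ leaf}}\|\mu_\ell\|+C\sigma\sqrt{d+\log(4N/\epsilon)}.
$$

Here $C$ is a universal constant such that an average of $p$ of the $\varepsilon_j$ has norm at most $C\sigma\sqrt{(d+t)/p}$ with probability at least $1-2e^{-t}$ [1, Appendix C]. By a union bound, the event

$$
\mathcal E=\Big\{\max_j\|z_j\|\le R,\quad \max_{k\ne\mathrm{root}}\|\bar z_k-\xi_k\bar z-\mu_k\|\le D\Big\}
$$

has probability at least $1-\epsilon$.

Theorem 4.9 of [1] assumes $0<D<\rho_{\min}/8$. It gives $\mathrm{Viol}^{\mathrm{txt}}(u)\le\mathrm{Viol}^{\mathrm{img}}_{16D/\rho_{\min}}(u)$ with probability at least $1-\epsilon$ when $\lambda\ge\lambda_0$. The threshold in its proof is

$$
\lambda_0=\frac{R^3}{D}\cdot\frac{2N^2(N+1)\sqrt{M+N}}{N_{\min}}.
$$

### 4.2 InfoNCE Loss Analysis for Arbitrary Prototypes

Frequent concepts can have large logits. We show that their main effect on the other concepts is one common shift, which is controlled by the spectrum of the images. Define

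$$
\varsigma^2=\Big\|\frac1N\sum_jz_jz_j^\top\Big\|_{\mathrm{op}},\qquad
\Omega_\lambda=\min\Big\{1,\ \frac{2\bar nR^2}{\lambda}e^{3N_{\max}R^2/\lambda}\Big\}.
$$

**Proposition 4.2 (Common-Shift Decomposition).** *Suppose $\max_j\|z_j\|\le R$, $T\ge\bar n$ and $\lambda\ge4TR^2$. There is a vector $e$ with $\|e\|\le\varsigma\Omega_\lambda$ such that every $k$ with $0<N_k\le T$ satisfies*

$$
\angle\big(a_k,\ \bar z_k-\xi_k\bar z-(\xi_k-\tfrac12)e\big)\le\frac{TR^2}{\lambda},
$$

*provided the second vector is nonzero.*

For a cutoff $T$, let $V_T=\{k\ne\mathrm{root}:N_k\le T\}$ and $\rho_T=\min_{k\in V_T}\|\mu_k\|$.

**Theorem 4.3 (HAS Transfer under Weak Regularization).** *With probability at least $1-\epsilon$, the following holds for all $\lambda>0$ and $T\ge\bar n$. Every anchor $u$ with $\mathrm{Sub}(u)\subseteq V_T$ satisfies*

$$
\mathrm{Viol}^{\mathrm{txt}}(u)\le\mathrm{Viol}^{\mathrm{img}}_\tau(u)+\frac{|\mathcal O_u\setminus V_T|}{|\mathcal O_u|},
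\qquad
\tau=\frac{8TR^2}{\lambda}+\frac{5(D+\xi_{\max}\varsigma\Omega_\lambda)}{\rho_T}.
$$

The choice $T=N_{\max}$ covers every anchor and removes the additive term.

**Corollary 4.4 (Improved Threshold).** *If $0<D<\rho_{\min}/8$, the conclusion of [1, Theorem 4.9] holds for all*

$$
\lambda\ge\lambda_1:=\frac{R^3}{D}\max\{N_{\max},\,5\xi_{\max}\bar n\},
$$

*and $\lambda_1\le\lambda_0/N^{3/2}$.*

The three proofs are in Appendix B. The synthetic experiment of [1] has $N=36450$, $M=364$, $N_{\min}=25$ and $N_{\max}=6075$. For these counts, the factor multiplying $R^3/D$ falls from about $7\times10^{14}$ to $6075$.

Smaller cutoffs go further, because at most $N/T$ concepts have more than $T$ captions. Taking $T=\bar n/\delta$ excludes at most $\delta M$ of the non-root concepts. The first term of $\tau$ is then small once $\lambda\gg nR^2/\delta$, however large the tree is. The shift term is small at every such $\lambda$ if $\xi_{\max}\varsigma\ll\rho_T$, which asks that the images spread over many directions.

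**Proposition 4.5 (Optimality of the Regularization Term).** *For every even $n$ and every $\lambda\ge n$, there is an instance in $\mathbb R^3$ with $D=0$, $\rho_{\min}=1$, $R^2\le4/3$ and $N_{\max}=n$ in which every anchor satisfies*

$$
\mathrm{Viol}^{\mathrm{img}}_{N_{\max}/(220\lambda)}(u)=0<\mathrm{Viol}^{\mathrm{txt}}(u).
$$

On these instances Theorem 4.3 has slack $O(N_{\max}/\lambda)$, so it is sharp up to a constant. The construction is in Appendix C.

### 4.3 InfoNCE Loss Analysis at Every Regularization Strength

Proposition 4.5 shows that transfer with arbitrarily small slack cannot hold at all $\lambda$ in general. We now give a class of hierarchies for which the slack is bounded by the spectrum alone.

**Assumption 4.6 (Homogeneous hierarchy).**

- (a) The tree has depth $L\ge2$. For $1\le l\le L$, each node at depth $l-1$ has $b_l\ge2$ children. The count $N_k$ depends only on the depth of $k$.
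- (b) Two leaves whose lowest common ancestor has depth $i$ have prototypes at distance $\Delta_i$, where $\Delta_0\ge\dots\ge\Delta_{L-1}>\Delta_L=0$.
- (c) $\mu_{\mathrm{root}}=0$ and $z_j=\mu_{y_j}$.

The branching factors, distances and caption frequencies are otherwise arbitrary. Let $P_l=b_1\cdots b_l$ be the number of nodes at depth $l$, with $P_0=1$, and define

$$
\nu_l=\sum_{i=l}^L\frac{\Delta_{i-1}^2-\Delta_i^2}{2P_i},\qquad
S_h=\sum_{l=1}^h(P_l-P_{l-1})\nu_l.
$$

By Lemma A.3, $\nu_1\ge\dots\ge\nu_L$ are the nonzero eigenvalues of the image covariance, with multiplicities $P_l-P_{l-1}$. A prototype at depth $h$ has squared norm $S_h$. We use the condition numbers

$$
\kappa=\frac{\nu_1}{\nu_L},\qquad \kappa_h=\frac{S_h}{(P_h-1)\nu_L}\in[1,\kappa].
$$

For a node $k$ at depth $h$, let $k_0,\dots,k_h=k$ be its path from the root, and put $\delta_k=\mu_k-\mu_{k_{h-1}}$.

**Proposition 4.7 (Ancestor Decomposition).** *Under Assumption 4.6, for every $\lambda>0$ and every node $k$ at depth $h\ge1$,*

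$$
a_k=\sum_{l=1}^h\gamma_{h,l}\,\delta_{k_l}
=\gamma_{h,h}\,\mu_k-\sum_{l=1}^{h-1}(\gamma_{h,l+1}-\gamma_{h,l})\,\mu_{k_l},
$$

*where*

$$
0<\gamma_{h,1}\le\dots\le\gamma_{h,h},\qquad \nu_1\gamma_{h,1}\ge\dots\ge\nu_h\gamma_{h,h}. \tag{1}
$$

Constant coefficients give the prototype, and coefficients proportional to $1/\nu_l$ give the whitened prototype. By (1), the whole regularization path lies between these two. The root-centering found in [1] thus has a counterpart at every ancestor.

**Theorem 4.8 (HAS Transfer at Every Regularization Strength).** *Suppose Assumption 4.6 holds. For every $\lambda>0$, every anchor $u$ at depth $h$, every $v\in\mathrm{Desc}(u)$ and every $w\in\mathcal O_u$,*

$$
\cos(a_u,a_v)\ge\frac{\cos(\mu_u,\mu_v)}{\kappa_h}>0,\qquad
\cos(a_u,a_w)\le\max\{0,\cos(\mu_u,\mu_w)\}. \tag{2}
$$

*Consequently, with $\tau_u=(1-1/\kappa_h)s_u^{\mathrm{img}}$,*

$$
\mathrm{Viol}^{\mathrm{txt}}(u)\le\mathrm{Viol}^{\mathrm{img}}_{\tau_u}(u)\le\min\Big\{\frac1{b_1},\frac{20\kappa}{P_h}\Big\}. \tag{3}
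$$

Both results are proved in Appendix D. If the image margins at each anchor $u$ exceed $\tau_u$, the text embeddings satisfy HAS exactly for all $\lambda$. Moreover, (3) stays informative when $\kappa$ is almost as large as the tree. The next theorem shows that this range is essentially the right one. We write $\overline{\mathrm{Viol}}$ for the mean over anchors.

**Theorem 4.9 (Spectral Transition).** *Fix $b\ge2$ and $\alpha\ge0$. Consider homogeneous hierarchies with $b_l=b$ and $\nu_l=b^{-\alpha l}$, so that the $p$-th eigenvalue has order $p^{-\alpha}$. Let $L\to\infty$, with $n$ and the captions allowed to vary.*

1. *If $\alpha<1$, then $\sup_{\lambda>0}\overline{\mathrm{Viol}}^{\mathrm{txt}}\le20L\,b^{-(1-\alpha)(L-1)}\to0$.*
2. *If $\alpha>1$, then $\overline{\mathrm{Viol}}^{\mathrm{img}}\to0$, and $\overline{\mathrm{Viol}}^{\mathrm{txt}}\to0$ whenever $\lambda/n\to\infty$. For $\alpha>2$, the prototypes satisfy HAS exactly.*
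3. *Let $\alpha>1$. Suppose a quarter of the images of each leaf are captioned by that leaf, and a quarter by its parent. There are $\Lambda,c>0$, depending only on $b$ and $\alpha$, such that $\overline{\mathrm{Viol}}^{\mathrm{txt}}\ge c$ at $\lambda=\Lambda n$ for all large $L$.*

The proof is in Appendix E. Transfer fails in part 3 because a parent is captioned more often than its child and is therefore whitened more. This opens an angle between them that exceeds the angle from the parent to many off-branch concepts.

Theorem 4.8 also tolerates perturbations of the images, whether they come from noise, asymmetry or a nonzero mean.

**Proposition 4.10 (Perturbed Images).** *In Assumption 4.6, replace $z_j=\mu_{y_j}$ by $\|z_j-\mu_{y_j}\|\le r$, with arbitrary perturbations. Put*

$$
\eta=\frac{5Nr}{N_{\min}\rho_{\min}}\Big(2+\frac{NS_L}{\lambda}\Big)^2 .
$$

*Every anchor $u$ at depth $h$ with $\eta<s_u^{\mathrm{img}}/\kappa_h$ satisfies $\mathrm{Viol}^{\mathrm{txt}}(u)\le\mathrm{Viol}^{\mathrm{img}}_{\tau_u+\eta}(u)$.*

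### 4.4 Normalized Loss Analysis

CLIP uses unit text vectors and an inverse temperature $\beta$ in place of a ridge penalty. With fixed images, this amounts to minimizing $\mathcal L_0$ subject to $\|a_k\|=\beta$ for all $k$.

**Theorem 4.11 (HAS Transfer for the Normalized Objective).** *Let $\beta>0$, and let $A$ be any global minimizer of the normalized problem.*

1. *On $\mathcal E$, every anchor satisfies $\mathrm{Viol}^{\mathrm{txt}}(u)\le\mathrm{Viol}^{\mathrm{img}}_\tau(u)$ with*
$$
\tau=\frac{5\big(D+\xi_{\max}\varsigma(e^{2\beta R}-1)\big)}{\rho_{\min}}.
$$
2. *Suppose Assumption 4.6 holds and $d\ge P_L$. At every $\beta$, the projections of the $a_k$ onto the span of the images satisfy the conclusions of Proposition 4.7 and Theorem 4.8.*

The projection in part 2 removes only components that affect no logit. Proposition 4.10 and Theorem 4.11 are proved in Appendix F.

**Limitations.** As in [1], the images are fixed. Our bounds for arbitrary prototypes still need a small root norm, and part 1 of Theorem 4.11 is uninformative at very low temperature. The bounds that are uniform in $\lambda$ or $\beta$ need homogeneity, and the perturbation allowed by Proposition 4.10 shrinks with $\lambda$. We do not settle the case $\alpha=1$ or show that the shift term in Theorem 4.3 is optimal.

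## 5 Conclusion

Hierarchical transfer does not require nearly uniform softmax weights. For arbitrary prototypes, the regularization a concept needs is set by its own caption count and the mean count, up to one common shift. For homogeneous hierarchies, InfoNCE subtracts ancestor prototypes and never increases a positive off-branch cosine. Whether descendants stay close enough then depends on the spectrum. Under slow decay, almost all orderings survive at every $\lambda$. Under fast decay, the critical scale of $\lambda$ is the number of images per leaf. Joint training of both modalities remains open.

## A Supporting Lemmas

### A.1 Gradient and margins

Define

$$
\omega_j=\frac{M}{\sum_ke^{a_k^\top z_j}},\qquad
q_{kj}=\frac{\omega_je^{a_k^\top z_j}}{M},\qquad
Q_k=\sum_jq_{kj},\qquad
m(a)=\frac{\sum_je^{a^\top z_j}z_j}{\sum_je^{a^\top z_j}}.
$$

Then $\sum_kQ_k=N$, and differentiation gives

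$$
-\nabla_{a_k}\mathcal L_0=\sum_{j:c_j=k}z_j-\frac12\sum_jq_{kj}z_j-\frac{N_k}2m(a_k). \tag{4}
$$

At the ridge minimizer this equals $\lambda a_k$. We have $m(0)=\bar z$. The Jacobian of $m$ is the covariance of the images under softmax weights, so $0\preceq\nabla m\preceq\max_j\|z_j\|^2I$.

We also use the elementary bound

$$
\|x-y\|\le t\|y\|,\quad y\ne0,\quad t<1\quad\Longrightarrow\quad\angle(x,y)\le\arcsin t. \tag{5}
$$

For $t\le2/5$, we have $\arcsin t\le5t/4$.

**Lemma A.1 (Angular margin preservation).** *Let $u$ be an anchor and $K\supseteq\mathrm{Sub}(u)$. Suppose $\angle(a_k,x_k)\le\tau/4$ for all $k\in K$. Then every violator $w\in K$ of $u$ under $a$ satisfies $\cos(x_u,x_w)\ge s_u^x-\tau$.*

*Proof.* By the triangle inequality on the sphere, corresponding pairwise angles within $K$ differ by at most $\tau/2$. So do their cosines. Hence $\cos(x_u,x_w)\ge\cos(a_u,a_w)-\tau/2\ge s_u^a-\tau/2\ge s_u^x-\tau$. ∎

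### A.2 Symmetry and prototype geometry

Let $U$ be the span of the prototypes.

**Lemma A.2 (Decoupling).** *Suppose $z_j=\mu_{y_j}$. Suppose a group of tree automorphisms is transitive on the leaves and preserves the counts $N_k$. Suppose also that each element $\pi$ induces an orthogonal map $O_\pi$ of $U$ with $O_\pi\mu_k=\mu_{\pi k}$. Then $a_k\in U$, $a_{\pi k}=O_\pi a_k$, the number $\omega_j$ does not depend on $j$, and*

$$
\lambda a_k+W_k\,m(a_k)=N_k\mu_k,\qquad W_k:=\tfrac12(N_k+Q_k)\in(0,N]. \tag{6}
$$

*Proof.* Projection onto $U$ preserves the logits and does not increase the penalty, so $a_k\in U$ by uniqueness. By Assumption 4.1(b), the group preserves the number of images with a given leaf and non-root caption. The remaining images are captioned by the root, so their numbers are preserved too. The objective is therefore invariant, and uniqueness gives $a_{\pi k}=O_\pi a_k$.

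By transitivity, $\omega_j$ is constant and the root captions are uniform over the leaves. Thus $\sum_jq_{kj}z_j=Q_km(a_k)$ and $\sum_{j:c_j=k}z_j=N_k\mu_k$. Substituting in (4) gives (6). ∎

**Lemma A.3 (Geometry of homogeneous hierarchies).** *Under Assumption 4.6, offsets $\delta_k$ with different parents are orthogonal. Nodes $k,k'$ at depth $l$ with the same parent satisfy*

$$
\delta_k^\top\delta_{k'}=\nu_l\big(P_l\mathbf 1[k=k']-P_{l-1}\big).
$$

*The image covariance acts as multiplication by $\nu_l$ on the offsets at depth $l$, and $\dim U=P_L-1$.*

*Proof.* Build a second configuration as follows. For each non-leaf node, place a centered regular simplex with the stated Gram matrix in its own orthogonal subspace. Sum these offsets along paths from the root. In this configuration, each node is the average of its leaves and the root is zero. With $\nu_{L+1}=0$, two leaves that split at depth $i$ have squared distance

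$$
2P_{i+1}\nu_{i+1}+2\sum_{l>i+1}(P_l-P_{l-1})\nu_l=2\sum_{l>i}P_l(\nu_l-\nu_{l+1})=\Delta_i^2 .
$$

Pairwise distances determine the Gram matrix of a mean-zero configuration, so this configuration is isometric to the given one.

Sibling offsets sum to zero, so the covariance equals $\sum_{k\ne\mathrm{root}}\delta_k\delta_k^\top/P_{\mathrm{depth}(k)}$. It maps each offset at depth $l$ to $\nu_l$ times itself. These offsets span $P_l-P_{l-1}$ dimensions. ∎

Let $u$ have depth $h$. Let $v\in\mathrm{Desc}(u)$ and $w\in\mathcal O_u$ have depth $g$, and let the lowest common ancestor of $u$ and $w$ have depth $i$. The lemma gives

$$
\cos(\mu_u,\mu_v)=\sqrt{\frac{S_h}{S_g}},\qquad
s_u^{\mathrm{img}}=\sqrt{\frac{S_h}{S_L}},\qquad
\cos(\mu_u,\mu_w)=\frac{S_i-P_i\nu_{i+1}}{\sqrt{S_hS_g}}. \tag{7}
$$

## B Proofs of Transfer for Arbitrary Prototypes

### B.1 Proof of Proposition 4.2

**Step 1: Bound the partition functions from below.** By (4), $\lambda\|a_k\|\le R(3N_k+Q_k)/2$. Summing over $k$ gives $\lambda\sum_k\|a_k\|\le2NR$. For each $j$, therefore,

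$$
\frac1M\sum_k|a_k^\top z_j|\le\theta:=\frac{2\bar nR^2}{\lambda}\le\frac12 .
$$

Jensen's inequality yields $0<\omega_j\le e^\theta<2$.

**Step 2: Write stationarity as a linear system.** Let $\phi(t)=(e^t-1)/t$ with $\phi(0)=1$. This function is positive and increasing. Define the shift $e=\frac1N\sum_j(\omega_j-1)z_j$ and the matrices

$$
H_k=\frac1{2M}\sum_j\omega_j\phi(a_k^\top z_j)z_jz_j^\top+\frac{N_k}2\int_0^1\nabla m(ta_k)\,dt\succeq0 .
$$

Substituting $\exp(t)=1+t\phi(t)$ into (4) gives the exact identity

$$
(\lambda I+H_k)a_k=G_k:=\sum_{j:c_j=k}z_j-\frac{N_k}2\bar z-\frac{\bar n}2(\bar z+e).
$$

Step 1 gives $\|\bar z+e\|\le2R$. Since $\|a_k\|\le\|G_k\|/\lambda$, all $k$ and $j$ satisfy

$$
|a_k^\top z_j|\le\big(\tfrac32N_k+\bar n\big)R^2/\lambda. \tag{8}
$$

**Step 3: Bound the angle.** Let $0<N_k\le T$. Then $G_k/N_k$ is the vector in the proposition. By (8), the logits of $k$ are at most $5/8$, and $\phi(5/8)<3/2$. Hence

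$$
\|H_k\|\le\big(\tfrac32\bar n+\tfrac12N_k\big)R^2\le2TR^2,
$$

and so $\|H_k-TR^2I\|\le TR^2$. Write $G_k=(\lambda+TR^2)a_k+(H_k-TR^2I)a_k$ and put $t=TR^2/\lambda$. By (5),

$$
\angle(a_k,G_k)\le\arcsin\frac t{1+t}=\arctan\frac t{\sqrt{1+2t}}\le t .
$$

**Step 4: Bound the shift.** Let $B=3N_{\max}R^2/\lambda$. Since $N_{\max}\ge\bar n$, we have $B\ge\theta$, and by (8) all logits have absolute value at most $B$. Thus

$$
1-\omega_j\le\frac1{\omega_j}-1=\frac1M\sum_k(e^{a_k^\top z_j}-1)\le\theta e^B,
\qquad \omega_j-1\le e^\theta-1\le\theta e^B .
$$

Also $|\omega_j-1|\le1$, so $|\omega_j-1|\le\Omega_\lambda$. The matrix with columns $z_j$ has operator norm $\varsigma\sqrt N$. Therefore $\|e\|\le\varsigma\Omega_\lambda$. ∎

### B.2 Proof of Theorem 4.3

Work on $\mathcal E$. If $\tau\ge2$, the image-side rate is $1$ and the claim is trivial. Otherwise $\lambda>4TR^2$ and $t:=(D+\xi_{\max}\varsigma\Omega_\lambda)/\rho_T<2/5$. For $k\in V_T$, the vector in Proposition 4.2 lies within $t\|\mu_k\|$ of $\mu_k$. By (5),

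$$
\angle(a_k,\mu_k)\le TR^2/\lambda+5t/4\le\tau/4 .
$$

By Lemma A.1, every text-side violator in $V_T$ is counted by $\mathrm{Viol}^{\mathrm{img}}_\tau(u)$. All other violators lie in $\mathcal O_u\setminus V_T$. ∎

### B.3 Proof of Corollary 4.4

Take $T=N_{\max}$, and note that $\rho_{\min}\le R$ and $\varsigma\le R$ on $\mathcal E$. For $\lambda\ge\lambda_1$, we have $N_{\max}R^2/\lambda\le D/\rho_{\min}<1/8$. It follows that

$$
5\xi_{\max}\varsigma\Omega_\lambda\le10e^{3/8}\xi_{\max}\bar nR^3/\lambda\le2e^{3/8}D\le3D .
$$

Hence $\tau\le(8+5+3)D/\rho_{\min}$.

A tree with an anchor has $M\ge4$, so $\bar n\le N/4$. Then both $N_{\max}$ and $5\xi_{\max}\bar n=5\bar n(N_{\min}+\bar n)/(2N_{\min})$ are at most $N^2/N_{\min}$. This gives $\lambda_1\le\lambda_0/N^{3/2}$. ∎

## C Proof of Optimality (Proposition 4.5)

**Step 1: Construct the instance.** Put $t=n/(44\lambda)\le1/44$ and $s=1/(\sqrt3(1+t))$. The root has twelve children, with prototypes $(\cos\varphi,\sin\varphi,0)$ for $\varphi\in\{0,\pi/6,\dots,11\pi/6\}$. Each child $u$ has two leaves, with prototypes $\mu_u\pm(0,0,s)$. There is no noise. Half of the images of each leaf are captioned by that leaf, and half by its parent.

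**Step 2: Bound the image margin.** Descendant cosines equal $(1+s^2)^{-1/2}$, and off-branch cosines are at most $\sqrt3/2=(4/3)^{-1/2}$. By convexity of $x\mapsto(1+x)^{-1/2}$, the margin is at least

$$
\frac12\Big(\frac34\Big)^{3/2}\Big(\frac13-s^2\Big)\ge\frac{\sqrt3}{8}\cdot\frac t{(1+t)^2}>\frac t5=\frac n{220\lambda}.
$$

**Step 3: Compute the text directions.** Apply Lemma A.2 to the group generated by the symmetries of the regular 12-gon and the reflection of the third coordinate. For an anchor $u$ and its upper leaf $v$, it gives $a_u=x_0\mu_u$ and $a_v=x\mu_u+y(0,0,s)$, with scalars independent of $u$.

Let $\mathbb E$ average over the twelve angles, and define

$$
\psi(x)=\frac{\mathbb E[\cos\varphi\,\sinh(x\cos\varphi)]}{\mathbb E[\cosh(x\cos\varphi)]}.
$$

The softmax weights in $m$ factor over the plane and the third axis. So (6) becomes

$$
\lambda x_0+W_u\psi(x_0)=n,\qquad
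\lambda x+W_v\psi(x)=\frac n2=\lambda y+W_v\tanh(s^2y).
$$

Both $\psi$ and $\tanh$ preserve signs. Hence $x_0,x,y>0$ and $x\le n/(2\lambda)\le1/2$. It follows that $\psi(x)\ge x/(2\cosh\frac12)\ge0.44x$, while $\tanh(s^2y)\le y/3$. Using $W_v\ge n/4$ and $\lambda\ge n$,

$$
\frac yx\ge\frac{\lambda+0.44W_v}{\lambda+W_v/3}\ge\frac{\lambda+0.11n}{\lambda+n/12}>1+t .
$$

Therefore $\tan\angle(a_u,a_v)=sy/x>1/\sqrt3$, so this angle exceeds $\pi/6$. The two anchors adjacent to $u$ lie at angle exactly $\pi/6$ from $a_u$, and both are violators. ∎

## D Proofs of Transfer at Every Regularization Strength

### D.1 Proof of Proposition 4.7

**Step 1: Reduce to the path.** By Lemma A.3, Lemma A.2 applies to the full automorphism group of the tree. Moreover, $U$ is the orthogonal sum of the spaces $U_p$ spanned by the offsets of the children of $p$.

The vector $a_k$ is fixed by every automorphism that fixes $k$. If $p$ is not a strict ancestor of $k$, such automorphisms can permute the children of $p$ arbitrarily. The component of $a_k$ in $U_p$ is then zero. If $p=k_{l-1}$, they can permute the children other than $k_l$ arbitrarily. The component is then a multiple of $\delta_{k_l}$. So $a_k$ has the stated form, and by transitivity on each level its coefficients depend only on $h$ and $l$.

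Write $\gamma_l=\gamma_{h,l}$ and $\gamma_{h+1}=0$. Then $a_k=\sum_{l=1}^h(\gamma_l-\gamma_{l+1})\mu_{k_l}$.

**Step 2: Expand the softmax mean over ancestors.** Let $F_i$ be the logit of $a_k$ at a leaf whose lowest common ancestor with $k$ has depth $i\in\{0,\dots,h\}$. By Lemma A.3,

$$
F_i=\sum_{l\le i}(P_l-P_{l-1})\nu_l\gamma_l-P_i\nu_{i+1}\gamma_{i+1}.
$$

Consequently $F_l-F_{l-1}=P_l(\nu_l\gamma_l-\nu_{l+1}\gamma_{l+1})$.

Let $f_i=e^{F_i}/(\frac1N\sum_je^{a_k^\top z_j})$. Relative to the uniform distribution on leaves, the softmax weights have density $f_0+\sum_{l=1}^h(f_l-f_{l-1})\mathbf 1_{\mathrm{Sub}(k_l)}$. Since $\mu_{\mathrm{root}}=0$,

$$
m(a_k)=\sum_{l=1}^h\frac{f_l-f_{l-1}}{P_l}\mu_{k_l}
=\sum_{l=1}^h\tilde f_l\,(\nu_l\gamma_l-\nu_{l+1}\gamma_{l+1})\,\mu_{k_l}.
$$

Here $\tilde f_l>0$ lies between $f_{l-1}$ and $f_l$, by the mean value theorem.

**Step 3: Solve along the path.** Put $\zeta_l=W_k\tilde f_l>0$. The vectors $\mu_{k_1},\dots,\mu_{k_h}$ are linearly independent. Comparing their coefficients in (6) gives

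$$
(\lambda+\zeta_h\nu_h)\gamma_h=N_k,\qquad
(\lambda+\zeta_l\nu_l)\gamma_l=(\lambda+\zeta_l\nu_{l+1})\gamma_{l+1}\quad(l<h).
$$

Thus all $\gamma_l$ with $l\le h$ are positive, and for $l<h$,

$$
\frac{\gamma_{l+1}}{\gamma_l}=\frac{\lambda+\zeta_l\nu_l}{\lambda+\zeta_l\nu_{l+1}}\in\Big[1,\frac{\nu_l}{\nu_{l+1}}\Big]. \tag{9}
$$

This is (1). Steps 2 and 3 remain valid if (6) holds with $\lambda=0$. ∎

### D.2 Proof of Theorem 4.8

Put $d_l=P_l-P_{l-1}$. Write $\gamma_l=\gamma_{h,l}$ for the anchor and $\gamma'_l=\gamma_{g,l}$ for a second node at depth $g$.

**Step 1: Bound descendant cosines.** Let $v\in\mathrm{Desc}(u)$ have depth $g$. Let $\mathbb E$ average over $1\le l\le h$ with weights $d_l/(P_h-1)$. By (1), $\nu_l\gamma'_l\ge\nu_g\gamma'_g$ and $\gamma'_l\le\gamma'_g$. Hence

$$
a_u^\top a_v=\sum_{l\le h}d_l\nu_l\gamma_l\gamma'_l\ge\nu_g\gamma'_g(P_h-1)\,\mathbb E[\gamma],
\qquad\|a_v\|\le\gamma'_g\sqrt{S_g}.
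$$

The sequence $\gamma$ is nondecreasing, while $\nu\gamma$ and $\nu$ are nonincreasing. Two applications of Chebyshev's sum inequality give

$$
\mathbb E[\nu\gamma^2]\le\mathbb E[\nu\gamma]\,\mathbb E[\gamma]\le\mathbb E[\nu]\,\mathbb E[\gamma]^2.
$$

Equivalently, $\|a_u\|\le\sqrt{S_h}\,\mathbb E[\gamma]$. Combining these bounds with $\nu_g\ge\nu_L$ and (7),

$$
\cos(a_u,a_v)\ge\frac{\nu_L(P_h-1)}{\sqrt{S_hS_g}}=\frac{\cos(\mu_u,\mu_v)}{\kappa_h}.
$$

**Step 2: Bound off-branch cosines.** Let $w\in\mathcal O_u$ have depth $g$ and split from $u$ at depth $i<\min\{h,g\}$. Rescale $a_u$ and $a_w$ so that $\gamma_{i+1}=\gamma'_{i+1}=1$. Then

$$
a_u^\top a_w=\sum_{l\le i}d_l\nu_l\gamma_l\gamma'_l-P_i\nu_{i+1}.
$$

This is negative if $i=0$. For $i\ge1$, define $x,x'>0$ by

$$
x^2S_i=\sum_{l\le i}d_l\nu_l\gamma_l^2,\qquad x'^2S_i=\sum_{l\le i}d_l\nu_l\gamma_l'^2 .
$$

By (1), the coefficients are at most $1$ up to level $i$ and at least $1$ afterwards. Therefore $x,x'\le1$, and $\|a_u\|^2\ge x^2S_i+S_h-S_i\ge x^2S_h$. Likewise $\|a_w\|^2\ge x'^2S_g$. By Cauchy–Schwarz,

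$$
a_u^\top a_w\le xx'S_i-P_i\nu_{i+1}\le xx'(S_i-P_i\nu_{i+1}).
$$

If $a_u^\top a_w>0$, dividing by the norms and using (7) gives $\cos(a_u,a_w)\le\cos(\mu_u,\mu_w)$. This proves (2).

**Step 3: Compare the violation sets.** A text-side violator $w$ has $\cos(a_u,a_w)\ge s_u^{\mathrm{img}}/\kappa_h>0$. By (2),

$$
\cos(\mu_u,\mu_w)\ge s_u^{\mathrm{img}}/\kappa_h=s_u^{\mathrm{img}}-\tau_u. \tag{10}
$$

This is the first inequality in (3).

**Step 4: Count the nodes satisfying (10).** By (7), each such node splits from $u$ at a depth $i\ge1$, so it lies in the top-level branch of $u$. The other $b_1-1$ top-level branches have the same size and lie wholly in $\mathcal O_u$. This gives the bound $1/b_1$.

For the other bound, fix a depth $g$. Let $i$ be the smallest splitting depth among the off-branch nodes of depth $g$ that satisfy (10), if there are any. All these nodes lie below $u_i$, so there are at most $P_g/P_i$ of them. By (7) and (10),

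$$
\nu_1P_i\ge S_i\ge\nu_L(P_h-1)\sqrt{S_g/S_L}.
$$

The running average $S_l/(P_l-1)$ is nonincreasing in $l$. So $S_g/S_L\ge(P_g-1)/(P_L-1)\ge P_g/(2P_L)$, and

$$
\frac{P_g}{P_i}\le\frac{\kappa\sqrt{2P_LP_g}}{P_h-1}.
$$

We have $P_g\le2^{g-L}P_L$ and $\sqrt2/(1-2^{-1/2})<5$. Summing over $g$ therefore gives at most $5\kappa P_L/(P_h-1)\le10\kappa P_L/P_h$ nodes. Since $|\mathcal O_u|\ge P_L/2$, the rate is at most $20\kappa/P_h$. ∎

## E Proof of the Spectral Transition (Theorem 4.9)

**Part 1.** There are $P_h$ anchors at each depth $1\le h<L$. By (3), the mean rate is at most $20\kappa L/P_{L-1}$. Substitute $\kappa=b^{\alpha(L-1)}$ and $P_{L-1}=b^{L-1}$.

For the remaining parts, let $\alpha>1$ and $p=b^{1-\alpha}<1$. Then $S_l=S_\infty(1-p^l)$ for a finite constant $S_\infty$, so we may use the radius $\sqrt{S_\infty}$ in Proposition 4.2. Implicit constants depend only on $b$ and $\alpha$.

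**Part 2.** Let $w$ split at depth $i$ from an anchor $u$ of depth $h$. By (7),

$$
\cos(\mu_u,\mu_w)\le\sqrt{S_i/S_h},\qquad s_u^{\mathrm{img}}\ge\sqrt{S_h/S_\infty}. \tag{11}
$$

An image-side violator therefore has $1-p^i\ge(1-p^h)^2\ge1-2p^h$. This means $b^{(\alpha-1)(h-i)}\le2$, which is impossible for $\alpha>2$ because $i<h$. In general, it confines the violators to a subtree with $O(b^{L-h})$ nodes. The rate at $u$ is then $O(b^{-h})$, and the mean rate is $O(Lb^{-L})$.

For the text side, fix an integer $r\ge1$ and put $T=b^rn$. Every node of depth at least $L-r$ has $N_k\le T$. By Lemma A.2, $\omega_j$ is constant. Since $\bar z=0$, the shift defined in Appendix B.1 vanishes. As $\lambda/n\to\infty$, Proposition 4.2 gives $\angle(a_k,\mu_k)=o(1)$ uniformly over these nodes.

Suppose an anchor $u$ and a text-side violator $w$ both have depth at least $L-r$. Lemma A.1 and (11) give $S_i/S_\infty=1-o(1)$, so $i\to\infty$ uniformly. Such violators thus form an $o(1)$ fraction of $\mathcal O_u$. Nodes of smaller depth form an $O(b^{-r})$ fraction of the anchors and of $\mathcal O_u$. Hence $\limsup\overline{\mathrm{Viol}}^{\mathrm{txt}}=O(b^{-r})$, and $r$ is arbitrary.

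**Part 3, Step 1: Compare the last two levels.** Let $\lambda=\Lambda n$ with $\Lambda\ge4bS_\infty$. Let $u$ have depth $L-1$ and let $v$ be a child of $u$, so that $N_u=bn/4$ and $N_v=n/4$.

Appendix B.1 applies with $T=bn$. It shows that the common value $\omega$ of the $\omega_j$ is at most $2$, and that the logits of $u$ and $v$ are $O(1/\Lambda)$. So both $Q_u$ and $Q_v$ equal $\bar n\omega+O(n/\Lambda)$, and

$$
W_u,W_v=O(n),\qquad W_u-W_v=\frac{(b-1)n}{8}+O(n/\Lambda).
$$

The numbers $\tilde f_l$ of Appendix D.1 are $1+O(1/\Lambda)$ for both nodes. For $k\in\{u,v\}$ of depth $h$, (9) therefore gives

$$
\frac{\gamma_{h,l+1}}{\gamma_{h,l}}=1+(\nu_l-\nu_{l+1})\frac{W_k}{\lambda}\big(1+O(1/\Lambda)\big).
$$

Rescale the embeddings on these two levels so that $\gamma_{L-1,1}=\gamma_{L,1}=1$. The differences $\nu_l-\nu_{l+1}$ sum to at most $\nu_1$, so all coefficients are $1+O(1/\Lambda)$. Moreover,

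$$
\gamma_{L-1,2}-\gamma_{L,2}=\frac{(\nu_1-\nu_2)(b-1)}{8\Lambda}+O(\Lambda^{-2}).
$$

Fix $\Lambda$ so large that all coefficients lie in $[1,2]$ and this difference is at least some $c_1>0$. Neither $\Lambda$ nor $c_1$ depends on $L$ or $n$.

**Part 3, Step 2: Exhibit the violators.** The rescaled embeddings have norms between $\sqrt{S_1}$ and $2\sqrt{S_\infty}$. The area spanned by $a_u$ and $a_v$ is at least the area spanned by their projections onto the plane of $\delta_{u_1}$ and $\delta_{u_2}$. Hence

$$
\angle(a_u,a_v)\ge\sin\angle(a_u,a_v)\ge c_2:=\frac{c_1\sqrt{S_1(S_2-S_1)}}{4S_\infty}>0 .
$$

If $w\ne u$ has depth $L-1$ and lies below $u_i$, the first $i$ terms of $a_w$ and $a_u$ agree. Thus $\|a_u-a_w\|\le4\sqrt{S_\infty-S_i}$. By (5), we can fix $i$, independently of $L$, so that $\angle(a_u,a_w)<c_2$.

All $b^{L-1-i}-1$ such nodes are violators, and $|\mathcal O_u|\le2b^L$. For $L\ge i+2$, this gives $\mathrm{Viol}^{\mathrm{txt}}(u)\ge b^{-i-1}/4$. At least half of the anchors have depth $L-1$, so we may take $c=b^{-i-1}/8$. ∎

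## F Proofs for Perturbed Images and the Normalized Objective

### F.1 Proof of Proposition 4.10

**Step 1: Bound the unperturbed minimizer.** Let $A^\circ$ be the minimizer for $z_j=\mu_{y_j}$. For these images, $a^\top m(a)\ge0$ and $\|m(a)\|\le S_L\|a\|$. So (6) gives

$$
\frac{N_k\|\mu_k\|}{\lambda+NS_L}\le\|a_k^\circ\|\le\frac{N\sqrt{S_L}}\lambda .
$$

**Step 2: Bound the change in the gradient.** At $A^\circ$, perturbing the images changes each logit by at most $t=rN\sqrt{S_L}/\lambda$. Each softmax vector then changes by at most $t$ in $\ell_1$. Indeed, its derivative in a direction $x$ has $\ell_1$ norm $\mathbb E|x-\mathbb Ex|\le\|x\|_\infty$, with expectations under the softmax weights.

Sum the norms of the changes in (4) over $k$. The first term contributes at most $Nr$. Each of the other two contributes at most $\frac N2(r+\sqrt{S_L}\,t)$. So the gradient of the perturbed ridge objective at $A^\circ$ has Frobenius norm at most $Nr(2+NS_L/\lambda)$.

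**Step 3: Apply the margin lemma.** By $\lambda$-strong convexity, $\|A-A^\circ\|_F\le Nr(2+NS_L/\lambda)/\lambda$. With Step 1, this gives $\|a_k-a_k^\circ\|\le\frac\eta5\|a_k^\circ\|$ for all non-root $k$. Since $\eta<1$, (5) gives $\angle(a_k,a_k^\circ)\le\eta/4$.

By Lemma A.1 and (2), a violator $w$ has $\cos(a_u^\circ,a_w^\circ)\ge s_u^{\mathrm{img}}/\kappa_h-\eta>0$. By (2) again, $\cos(\mu_u,\mu_w)\ge s_u^{\mathrm{img}}-\tau_u-\eta$. ∎

### F.2 Proof of Theorem 4.11

**Part 1.** We may assume $\tau<2$. Suppose all text vectors have norm at most $\beta$. Then each softmax weight in (4) lies within a factor $e^{2\beta R}$ of its uniform value. Using the operator norm as in Step 4 of Appendix B.1, every non-root $k$ satisfies

$$
\Big\|-\frac{\nabla_{a_k}\mathcal L_0}{N_k}-\mu_k\Big\|\le D+\xi_k\varsigma(e^{2\beta R}-1)\le\frac\tau5\|\mu_k\| . \tag{12}
$$

In particular, this gradient never vanishes on the product of balls.

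Now fix a global minimizer on the spheres, and vary $a_k$ alone over the ball of radius $\beta$. The minimum cannot be interior, so the given $a_k$ attains it. The first-order condition yields $-\nabla_{a_k}\mathcal L_0=\lambda_ka_k$ with $\lambda_k>0$. By (12) and (5), $\angle(a_k,\mu_k)\le\tau/4$. Lemma A.1 completes the proof.

**Part 2.** The loss depends only on the projections onto $U$. Since $\dim U=P_L-1<d$, these projections range over the whole product of radius-$\beta$ balls in $U$. The projected minimizer therefore minimizes $\mathcal L_0$ over this convex set.

The loss is strictly convex on $U^M$. Indeed, its second derivative in a direction $(x_k)$ is a nonnegative combination of variances under positive softmax weights. Suppose it vanishes. For each non-root $k$, the text-to-image term forces $x_k^\top z_j$ to be constant in $j$. The images are centered and span $U$, so $x_k=0$. The image-to-text terms then force $x_{\mathrm{root}}=0$.

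The projected minimizer is therefore unique, and the constraint set is invariant under tree automorphisms. The proof of Lemma A.2 thus applies. It gives equivariance, and it gives (6) with $\lambda$ replaced by a multiplier $\lambda_k\ge0$. These are the only properties of the minimizer used in Appendix D. ∎
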